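# Graph Searches and Block Models: A Sharp Threshold and a New Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph search tests only pairs made of a visited and an unvisited vertex, so it sees a forest and never a cycle. Consider the sparse symmetric block model with any number of blocks, mean degree $\lambda_1$ and second eigenvalue $\lambda_2$. We give a search that recovers the blocks better than chance when $\lambda_2^4>\lambda_1^3$, and prove that no search can when $\lambda_2^4<\lambda_1^3$. The same threshold decides whether one row of the geodesic matrix distinguishes the model from an Erdős–Rényi graph.

## 1 Introduction

Bhattacharyya and Bickel (2015) [7] proposed clustering a sparse block model by the spectrum of its matrix of geodesic distances. Their analysis rests on the neighborhood exploration process. This is the breadth-first search that produces one row of the matrix, together with a spanning tree, which they couple with a multi-type branching process. Once the types are erased, however, that process is a Poisson Galton–Watson tree whose law depends only on the mean degree. Does the exploration itself know anything about the blocks? Can any search find them without ever looking at an edge that closes a cycle?

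We show that this becomes possible at a new threshold, strictly above that of Kesten and Stigum. A search uses up the blocks at slightly different rates, and an adaptive search can amplify this imbalance until it is of linear size. Below the threshold, no order of exploration and no amount of computation can do so.

Section 2 contains definitions and earlier work. Section 3 describes the algorithm, and Section 4 gives the theorems and their proofs.

## 2 Preliminaries

### 2.1 Notation and Definition of the Block Model

Fix $K\ge2$ and distinct $p,q>0$, and put $B=(p-q)I+q\mathbf 1\mathbf 1^T$. The $n$ vertices of $G_n$ have independent uniform labels $\sigma_v\in[K]$. Given the labels, each pair $uv$ is an edge independently with probability $B_{\sigma_u\sigma_v}/n$. Set
$$\lambda_1=\frac{p+(K-1)q}{K},\qquad \lambda_2=\frac{p-q}{K},\qquad \theta=\frac{\lambda_2}{\lambda_1},\qquad T=\frac{B}{K\lambda_1}.$$
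We assume $\lambda_1>1$. The stochastic matrix $T$ acts on $\mathbf 1^\perp$ as multiplication by $\theta$, and $0<|\theta|<1$.

Encode the label $a$ by $x(a)=\sqrt K(e_a-\mathbf 1/K)\in\mathbf 1^\perp$. For $y\in\mathbf 1^\perp$,
$$B_{ab}=\lambda_1+\lambda_2\langle x(a),x(b)\rangle,\qquad \sum_b x(b)=0,\qquad \frac1K\sum_b\langle y,x(b)\rangle x(b)=y. \tag{1}$$
In particular $\max_b\langle y,x(b)\rangle\ge c_0|y|$ for some $c_0>0$. The *imbalance* of a vertex set $A$ is $X(A)=\sum_{v\in A}x(\sigma_v)$. It determines the composition of $A$:
$$\#\{v\in A:\sigma_v=b\}=\big(|A|+\langle x(b),X(A)\rangle\big)/K. \tag{2}$$
Since $B$ takes only two values, there are $\lambda_i'=\lambda_i+O(1/n)$ with
$$1-B_{ab}/n=\exp\{-(\lambda_1'+\lambda_2'\langle x(a),x(b)\rangle)/n\}. \tag{3}$$

The *agreement* of an estimate $\hat\sigma$ is the fraction of vertices it labels correctly, maximized over permutations of $[K]$. Positive constants $C,c$ may change from line to line, and $n$ is always large.

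### 2.2 Graph Searches

**Definition 1.** A **search** starts with every vertex unvisited. Using all it has seen and private randomness, it repeatedly makes one of two moves.

1. It declares an unvisited vertex $w$ a root, and $w$ becomes visited.
2. It queries a new pair $(u,w)$, with $u$ visited and $w$ unvisited. If $uw$ is an edge, $w$ becomes visited, as a child of $u$.

It may stop at any time and output any function of its record. It knows $K,p,q$ and observes no labels.

Breadth-first and depth-first search are examples. The trees of Dijkstra and Prim for independent random edge weights are also produced by searches, as is the transmission tree of an SIR epidemic.

**Definition 2.** A **pool** is a set $W$ of unvisited vertices which have all been queried against exactly the same set $D$. To **sweep** $W$ by a visited set $Q$ disjoint from $D$, query each $w\in W$ against the members of $Q$ until an edge is found or $Q$ is exhausted. Vertices for which an edge is found are *caught* and leave the pool. The others *survive*.

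### 2.3 Asymptotics

Suppose the whole graph is observed. Decelle et al. [9] predicted that agreement above $1/K$ is efficiently attainable when $\lambda_2^2>\lambda_1$, the threshold of Kesten and Stigum [13]. This was proved in [14, 16, 8, 1], and with a fixed-distance matrix in [20]. The condition is necessary for $K=2$ [15]. For large $K$, exponential-time methods succeed below it [1, 4]. All these methods use edges that close cycles.

Yun and Proutière [22] and Basu et al. [6] study adaptive queries in block models, with a limit on the number of queries. Exploration trees have been studied for their degree bias [2], for the variance of sample means [19], for their growth in block models [21], and for the accuracy of the branching approximation [5]. Closest in spirit is the work of Dreveton, Mürmann and Thiran [10], who infer a planted dense subgraph from a single cascade. In our model all blocks have the same degree distribution, and we know of no earlier result on recovering them by a search.

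## 3 Algorithm

Suppose $\lambda_2^4>\lambda_1^3$, that is, $\lambda_1\theta^4>1$. Choose $\nu<1$ so that $d=\nu\lambda_1$ still satisfies $d\theta^4>1$. Put
$$\mu=d|\theta|,\qquad \epsilon_\ell=(d\theta^4)^{-\ell/14},\qquad k_\ell=\lceil \epsilon_\ell^2\,n\,d^{-\ell}\rceil .$$
Let $L$ be the largest integer with $\epsilon_L^5nd^{-L}\ge1$, and let $\ell_0$ be a large constant. Set aside a pool of $\lfloor\nu n\rfloor$ vertices, the *nursery*. The other vertices form the *reserve*. Perform Steps 1–3 for $\ell=L,L-1,\dots,\ell_0$, and then Step 4.

1. Grow $k_\ell$ trees, one after another. Generation $\Gamma_0$ of a tree is a fresh root from the reserve. For $j<\ell$, generation $\Gamma_{j+1}$ is the set caught when $\Gamma_j$ sweeps the nursery. Let $Q_1,\dots,Q_{k_\ell}$ be the last generations.
2. If $\ell=L$, select each $Q_i$ by a fair coin. Otherwise divide the $Q_i$ as evenly as possible into $\lceil\epsilon_\ell^{-3}\rceil$ batches, and give each batch a fresh pool of $\lfloor\epsilon_\ell^4n\rfloor$ reserve vertices. Sweep that pool first by $A_{\ell+1}$ and then by each $Q_i$ of the batch in turn. Select $Q_i$ if more than a fraction $\exp(-\lambda_1'|Q_i|/n)$ of the current pool survives its sweep.
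3. Let $A_\ell$ be the union of the selected sets.
4. Give label 1 to the vertices of $A_{\ell_0}$, and independent uniform labels to all others.

Some observations about the procedure follow.

(a) It is a search and takes time $O(n^2)$. Round $\ell$ uses $O(\epsilon_\ell n)$ reserve vertices, so the reserve suffices when $\ell_0$ is large.

(b) The exponent can be understood by ignoring powers of $\epsilon_\ell$. A last generation has about $d^\ell$ vertices and imbalance about $\mu^\ell$. A union of generations that lean the same way thus has relative imbalance $|\theta|^\ell$, and it leaves a bias of that order in any pool it sweeps. This bias shifts the catch of another generation by $|\theta|^\ell\mu^\ell$, against noise of order $d^{\ell/2}$. The ratio is $(d\theta^4)^{\ell/2}$. Deep trees can therefore be used to align shallower ones, whose relative imbalance is larger.

(c) The set $A_{\ell+1}$ plays a role like that of the reference sets in [22]. Here its initial relative imbalance is only a negative power of $n$.

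## 4 Theoretical Results

**Theorem 1.**

(i) If $\lambda_2^4>\lambda_1^3$, or equivalently
$$(p-q)^4>K\,(p+(K-1)q)^3,$$
then there are $\ell_0$ and $\varepsilon>0$ such that the algorithm has agreement at least $1/K+\varepsilon$ with probability tending to one.

(ii) If $\lambda_2^4<\lambda_1^3$, then for every $\varepsilon>0$,
$$\sup_{\text{searches}}\mathrm P(\text{agreement}\ge 1/K+\varepsilon)\to0 .$$

**Notes.**

1. In the range $\lambda_1^{1/2}<|\lambda_2|<\lambda_1^{3/4}$, the blocks can be recovered from the graph in polynomial time, but by no search. An example is $K=2$, $p=5$, $q=1$.
2. Part (ii) allows unlimited computation. For searches, the computational and information-theoretic thresholds therefore coincide for every $K$.

Let $\mathcal R_n$ be the first row of the geodesic matrix, with infinite entries allowed. Let $p_\infty$ be the survival probability of a Poisson$(\lambda_1)$ branching process.

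**Theorem 2.** The total variation distance between the laws of $\mathcal R_n$ under the block model and under $G(n,\lambda_1/n)$ tends to $p_\infty$ if $\lambda_2^4>\lambda_1^3$, and to $0$ if $\lambda_2^4<\lambda_1^3$.

The analysis behind Theorem 1 has two parts.

I. Above the threshold, we follow the imbalance of $A_\ell$ from round to round.

II. Below it, we compare an arbitrary search with a Markov model on its forest, and control the fourth powers of the messages in that model.

They give the following two statements.

**Theorem 3.** If $\lambda_2^4>\lambda_1^3$ and $\ell_0$ is large, there is $\varepsilon>0$ with $\mathrm P(|X(A_{\ell_0})|\ge\varepsilon n)\to1$.

**Theorem 4.** If $\lambda_2^4<\lambda_1^3$ and $\varepsilon>0$, then $\mathrm P(|X(A)|\ge\varepsilon n)\to0$, uniformly over searches that output a vertex set $A$.

### 4.1 The Exploration Process

In the analysis we expose the label of a vertex when it is visited. The *past* means the record of the search together with the exposed labels. For $y\in\mathbf 1^\perp$ define
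$$\varphi(y)=\frac1K\sum_b e^{-\lambda_2'\langle y,x(b)\rangle},\qquad f[y](b)=\frac{e^{-\lambda_2'\langle y,x(b)\rangle}}{\varphi(y)} .$$
Then $f[0]=1$ and $\|f[y]-f[y']\|_\infty\le C_0|y-y'|$. By (1), $\nabla\log\varphi(y)=\lambda_2'^2y+O(|y|^2)$.

**Lemma 1.** Given the past, the labels of the unvisited vertices are independent. If $w$ has been queried against the set $D$, its label has law $f/K$, where $f=f[X(D)/n]$. The outcomes of a move involving $w$ have probabilities
$$\begin{array}{ll}
\text{root, with }\sigma_w=b: & f(b)/K,\\
\text{query }(u,w)\text{ finds an edge, with }\sigma_w=b: & \frac{\lambda_1}{n}\,T_{\sigma_ub}\,f(b),\\
\text{query }(u,w)\text{ finds no edge}: & 1-\frac{\lambda_1}{n}\,(Tf)(\sigma_u).
\end{array}\tag{4}$$

*Proof.* The likelihood of the record is a product over queried pairs. The label of an unvisited $w$ appears only in the factor $\prod_{u\in D}(1-B_{\sigma_u\sigma_w}/n)$. Now use (3). ∎

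**Lemma 2.** Let a pool of size $N$, with $y=X(D)/n$, be swept by $Q$. Write $r=|Q|$ and $S=X(Q)$, and let $Q'$ be the set caught. Given the past, the following hold.

(a) The pool vertices survive independently, each with probability $e^{-\lambda_1'r/n}\varphi(y+S/n)/\varphi(y)$. Moreover
$$\frac{\varphi(y+S/n)}{\varphi(y)}=1+\frac{\lambda_2'^2\langle y,S\rangle}{n}+O\Big(\frac{|S|}{n}\Big(|y|^2+\frac{|S|}n\Big)\Big).$$

(b) $\mathbb E|Q'|\le\frac Nn\lambda_1(1+C|y|)\,r$, and $\mathbb EX(Q')=\frac Nn\lambda_2S+O(r|y|+r|S|/n)$.

(c) The centered fourth moments of $|Q'|$ and $X(Q')$ are at most $Cr^2$.

*Proof.* A vertex with label $b$ is caught with probability
$$1-\exp\{-(\lambda_1'r+\lambda_2'\langle S,x(b)\rangle)/n\}=O(r/n). \tag{5}$$
Averaging against $f[y]/K$ and expanding $\log\varphi$ gives (a). The first claim of (b) is a union bound over $Q$. For the second, replace $f[y]$ by $1$ at a cost $O(r|y|)$, expand (5) in $S/n$, and use (1) and $|S|\le Cr$. Both variables in (c) are sums of independent bounded terms whose probabilities of being nonzero add up to $O(r)$. ∎

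### 4.2 A Branching Process Estimate

In this subsection $\nu\in(0,1]$ is any number for which $d=\nu\lambda_1$ and $\mu=d|\theta|$ satisfy $\mu^2>d$. Grow a tree by $\ell$ sweeps of a pool $W$, as in Step 1, and put
$$r_j=|\Gamma_j|,\qquad S_j=X(\Gamma_j),\qquad M_j=S_j/(d\theta)^j .$$
Given $\epsilon>0$, call the sweep by $\Gamma_j$ *sound* if, at its start,
$$\big||W|-\nu n\big|\le\epsilon n,\qquad |y|\le\epsilon|\theta|^\ell,\qquad r_j\le\epsilon n.$$
The *modified process* agrees with the real one until the first unsound sweep. From then on it is the branching process in which a type $a$ particle has Poisson$(\nu B_{ab}/K)$ children of type $b$.

**Lemma 3.** If $\ell\epsilon$ is below a small constant, the modified process satisfies the following, conditionally on any past ending with the label of the root.

(a) $\|r_j\|_{L^4}\le Cd^j$ and $\|S_j\|_{L^4}\le C\mu^j$ for $j\le\ell$.

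(b) $\mathbb E|M_{j+1}-M_j|\le C\big((\sqrt d/\mu)^j+\epsilon\big)$ for $j<\ell$.

(c) $\mathrm P(\langle S_\ell,g\rangle\ge\mu^\ell)\ge c$ for every unit vector $g\in\mathbf 1^\perp$.

*Proof.* Sound sweeps, by Lemma 2, and Poisson steps both satisfy
$$\mathbb E[r_{j+1}\mid\text{past}]\le d(1+C\epsilon)r_j,\qquad \mathbb E[S_{j+1}\mid\text{past}]=d\theta S_j+O\big(\epsilon|S_j|+\epsilon|\theta|^\ell r_j\big), \tag{6}$$
with centered fourth moments at most $Cr_j^2$. Hence
$$\|r_{j+1}\|_{L^4}\le d(1+C\epsilon)\|r_j\|_{L^4}+C\|r_j\|_{L^4}^{1/2}.$$
This gives the first bound in (a), because $d>1$ and $\ell\epsilon$ is bounded. Next,
$$\|S_{j+1}\|_{L^4}\le\mu(1+C\epsilon)\|S_j\|_{L^4}+C\epsilon\mu^j+Cd^{j/2}.$$
This gives the second bound, because $\mu>\sqrt d$. Part (b) follows from (a) and (6).

For (c), choose $b$ with $(\operatorname{sgn}\theta)^{\ell-1}\langle x(b),g\rangle\ge c_0$. Let $E$ be the event that $\Gamma_1$ consists of exactly $m$ vertices, all of type $b$. For fixed $m$ we have $\mathrm P(E)\ge c_m>0$. On $E$,
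$$\mu^{-\ell}\langle S_\ell,g\rangle\ge c_0m/\mu-|M_\ell-M_1|.$$
Since $\mathbb E[r_j\mid E]\le Cmd^j$, the martingale part of $M_\ell-M_1$ has conditional expected norm at most $C\sqrt m$. Its drift has conditional expected norm at most $C\ell\epsilon/c_m$. Take $m$ large, then $\ell\epsilon$ small, and apply Markov's inequality. ∎

### 4.3 Proof of Theorem 3

The constants here do not depend on $\ell_0$. Note that $k_\ell\ge\epsilon_\ell^{-3}$ and $\epsilon_\ell\ge n^{-1/5}$ for $\ell\le L$, and that $k_L\asymp\epsilon_L^{-3}\to\infty$.

Call round $\ell$ *successful* if both of the following hold.

- **(R1)** Summed over all generations of all its trees, $\sum r_j\le C'k_\ell d^\ell$ and $\sum|S_j|\le C'k_\ell\mu^\ell$, where $C'$ is a large constant.
- **(R2)** $|X(A_\ell)|\ge\epsilon_{\ell-1}^2k_{\ell-1}\mu^{\ell-1}$.

Condition on successful earlier rounds, and write $\epsilon=\epsilon_\ell$ and $k=k_\ell$. If $\ell<L$, put $a=X(A_{\ell+1})$ and $g=a/|a|$. Then
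$$\epsilon^4|\theta|^\ell n\le\epsilon^2k\mu^\ell\le|a|\le C\epsilon^2n. \tag{7}$$
If $\ell=L$, let $g$ be any unit vector in $\mathbf 1^\perp$.

*Growth.* Run Step 1 with the modified process. For tree $i$ put
$$\Xi_i=\sum_{j\le\ell}\big(r_jd^{-\ell}+|S_j|\mu^{-\ell}\big),\qquad z_i=\langle X(Q_i),g\rangle .$$
Given the previous trees, Lemma 3 yields $\mathbb E\,\Xi_i^4\le C$ and $\mathrm P(z_i\ge\mu^\ell)\ge c$. By Chebyshev's inequality for martingales, with probability $1-O(1/k)$,
$$\sum_i\Xi_i^2\le Ck,\qquad \#\{i:z_i\ge\mu^\ell\}\ge ck. \tag{8}$$
The first bound implies (R1). Adding (R1) over the rounds so far gives $\sum r_j\le C\epsilon^2n$ and $\sum|S_j|\le C\epsilon^2|\theta|^\ell n$. For large $\ell_0$ there is therefore no first unsound sweep, and (8) holds for the real process. Condition on this outcome.

*The round $\ell=L$.* We use the Littlewood–Offord inequality of Erdős [11]: if $m$ numbers are all at least $t>0$, a uniformly random subset sum falls in a given open interval of length $t$ with probability $O(m^{-1/2})$. The right side of (R2) is $O(k^{1/3}\mu^L)$. So by (8), condition (R2) fails with probability $O(k^{-1/6})$.

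*The rounds $\ell<L$.* A vertex in a pool of Step 2 is queried against $O(\epsilon^2n)$ vertices, so it is caught with probability at most $1/4$. Each pool has at least $\lfloor n^{1/5}\rfloor$ vertices. By Hoeffding's inequality, all pools keep half of their vertices with probability $1-O(1/k)$.

Let $N_i$ and $N_i'$ be the pool sizes before and after the sweep by $Q_i$. The set $Q_i$ is selected exactly when
$$\hat z_i=\frac{n^2}{\lambda_2'^2|a|}\Big(e^{\lambda_1'|Q_i|/n}\frac{N_i'}{N_i}-1\Big)$$
is positive. Write $\hat z_i=z_i+e_i+e_i'$, where $z_i+e_i$ is its mean given the past.

For a batch $I$ let $\Sigma_I=\sum_{i\in I}|X(Q_i)|$. When $Q_i$ sweeps, its pool has $|y-a/n|\le\Sigma_I/n$. Lemma 2(a) gives
$$|e_i|\le C|X(Q_i)|\big(\Sigma_I/|a|+|a|/n\big).$$
Each batch has at most $2\epsilon^3k$ members. By Cauchy–Schwarz and (8), $\sum_I\Sigma_I^2\le C\epsilon^3k^2\mu^{2\ell}$. Together with (7), this yields $\sum_i|e_i|\le C\epsilon k\mu^\ell$.

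While the pool has half of its vertices, the conditional variance of $e_i'$ is at most
$$C\frac{n^4}{|a|^2}\cdot\frac{|Q_i|}{\epsilon^4n^2}\le C\epsilon^{-12}\theta^{-2\ell}|Q_i|=C\epsilon^2\mu^{2\ell}\frac{|Q_i|}{d^\ell}.$$
The equality is the definition of $\epsilon$. These bounds sum to at most $C\epsilon^2\mu^{2\ell}k$. Apply Cauchy–Schwarz to the conditional means of the $|e_i'|$, and Chebyshev's inequality to their fluctuations. We obtain $\sum_i|e_i'|\le C\epsilon k\mu^\ell$ with probability $1-O(1/k)$.

Finally, $z\mathbf 1\{\hat z>0\}\ge\max(z,0)-|\hat z-z|$ for all real $z,\hat z$. By (8),
$$\langle X(A_\ell),g\rangle\ge(c-C\epsilon)k\mu^\ell .$$
Since $k_{\ell-1}\le Ck$, this implies (R2) for large $\ell_0$.

The total failure probability is $O(k_L^{-1/6}+\sum_\ell k_\ell^{-1})=o(1)$. At $\ell=\ell_0$, the right side of (R2) is at least a positive constant times $n$. ∎

### 4.4 Proof of Theorem 2

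Breadth-first search from the first vertex consists of successive sweeps of the pool of all other vertices. In both models, given the layer sizes $(r_j)$, the other entries of $\mathcal R_n$ are arranged uniformly. It suffices to compare the laws of $(r_j)$. Put
$$N_j=n-\sum_{i\le j}r_i,\qquad y_j=\frac1n\sum_{i\le j}S_i,\qquad \Sigma_j=\sum_{i\le j}|S_i| .$$

**Above the threshold.** Apply Lemma 3 with $\nu=1$, with $\epsilon=(\log n)^{-2}$, and with the largest $\ell$ such that $\lambda_1^\ell\le\epsilon^2n$. By Lemma 3(a) and Markov's inequality, all $\ell$ sweeps are sound with probability $1-o(1)$.

Any fixed number of generations converges in law to the Poisson branching process. In that process $M_j$ is an $L^2$-bounded martingale [13]. Call its limit $V$. Lemma 3(b) then gives the joint convergence in law
$$\frac n{\lambda_2^{\ell}}\,(y_\ell,y_{\ell-1})\Rightarrow\frac{(\lambda_2V,\,V)}{\lambda_2-1}.$$

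We claim that $V\ne0$ almost surely on survival. Given generation $j$, the variable $\lambda_2^j\langle V,x(1)\rangle$ is a sum of $r_j$ independent terms. Each has one of $K$ fixed laws, with a nonzero mean and an atom at zero, so none is degenerate. By the Kolmogorov–Rogozin inequality [18], every atom of such a sum has mass $O(r_j^{-1/2})$. Since $r_j\to\infty$ on survival, the claim follows.

Consider the statistic $\Delta=N_{\ell+1}-N_\ell(1-\lambda_1/n)^{r_\ell}$. In both models its variance given the past is at most $n$. Its conditional mean is zero in $G(n,\lambda_1/n)$. In the block model we have $\lambda_2^{2\ell}\ge n^{3/2+c}$, and $\log\varphi(y)=\frac12\lambda_2'^2|y|^2+O(|y|^3)$. Lemma 2(a) therefore gives
$$\frac{n\Delta}{\lambda_2^{2\ell}}\Rightarrow\frac{\lambda_2^2(\lambda_2^2-1)}{2(\lambda_2-1)^2}\,|V|^2 .$$
The coefficient is positive, because $|\lambda_2|>1$. So the test $\Delta>\sqrt n\log n$ has size $o(1)$ and power at least $p_\infty-o(1)$.

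Conversely, each finite terminating sequence of layer sizes has the same limiting probability in the two models. These limits sum to $1-p_\infty$, so the distance is at most $p_\infty+o(1)$.

**Below the threshold.** Choose $\alpha\in(1/2,3/4)$ and $\Lambda>\lambda_1$ with $|\theta|\Lambda^{1-\alpha}<1$. Given the past and $r_{j+1}$, the labels in $\Gamma_{j+1}$ are independent. By (5), their common law is proportional to
$$\big(\lambda_1'+\lambda_2'\langle S_j/r_j,x(b)\rangle\big)\big(1+O(\Sigma_j/n)\big),$$
since $\log((1-e^{-z})/z)$ is Lipschitz on $z>0$. Under this law $x$ has mean $\theta S_j/r_j+O(\Sigma_j/n)$. Hence, with probability $1-o(1)$, for all $j\le\log^2n$ with $r_{j+1}>0$,
$$\frac{|S_{j+1}|}{r_{j+1}}\le|\theta|\frac{|S_j|}{r_j}+\frac{C\Sigma_j}{n}+\frac{\log n}{\sqrt{r_{j+1}}},\qquad r_{j+1}\le\Lambda r_j+\log^2n .$$
The first inequality is Hoeffding's. The second is Bernstein's, applied conditionally on all labels when the blocks have sizes $n/K+o(n)$.

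For $j\le t$ and $r_t>0$, the second inequality gives
$$r_j^{-1/2}\le r_j^{\alpha-1}\le\big(C\Lambda^{t-j}\log^2n/r_t\big)^{1-\alpha}.$$
Iterating the first now gives $|S_t|\le Cr_t^\alpha\log^2n+Cr_t\Sigma_{t-1}/n$. Since $\sum r_t\le n$, Gronwall's inequality yields, for $t\le\log^2n$,
$$\Sigma_t\le Cn^\alpha\log^4n,\qquad |S_t|\le Cr_t^\alpha\log^4n. \tag{9}$$

Given the past, $r_{t+1}$ is Bin$(N_t,P)$ in the block model. In $G(n,\lambda_1/n)$ it is Bin$(N_t,P_0)$, with $P_0=1-(1-\lambda_1/n)^{r_t}$. We have $P_0(1-P_0)\ge cr_t/n$, and Lemma 2(a) gives $|P-P_0|\le C(|S_t|\Sigma_t+r_t)/n^2$. While (9) holds, Pinsker's inequality bounds the distance between the two binomials by
$$Cn|P-P_0|/\sqrt{r_t}\le Cn^{2\alpha-3/2}\log^8n .$$
The two sequences can thus be coupled to agree for $\log^2n$ steps with probability $1-o(1)$. With probability tending to one, all finite distances in $G(n,\lambda_1/n)$ are $O(\log n)$ [17], so both sequences have ended by then. ∎

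### 4.5 Searches with Prescribed Fields

From now on $\lambda_1\theta^4<1$. Fix
$$|\theta|<\rho_0<\rho<1,\qquad \Lambda>\lambda_1,\qquad s>2,\qquad\text{with}\quad\rho^2\Lambda^{1-1/s}<1.$$
Then also $\rho\Lambda^{1/4}<1$. All bounds below are uniform over searches.

By conditioning on its private randomness, we may take the search to be deterministic. We let it end by declaring all remaining vertices roots, and we add idle moves so that it makes exactly $n^2$ moves. Let $Y_t$ be its record and $F_t$ its forest after $t$ moves.

In a rooted forest, let $Z_j(v)$ count the descendants of $v$ at distance $j\ge0$, and put
$$\beta_v=\sum_j\rho^jZ_j(v),\qquad \chi_v=\sum_j\rho^{2j}Z_j(v).$$
Given $R\ge1$, call the forest *tame* if $\sum_v\beta_v^{4/3}\le Rn$ and $\sum_v(1+\chi_v)^s\le Rn$. If $F_t$ is tame, so are the earlier forests.

**Lemma 4.** The final forest is tame with probability at least $1-C/R-o(1)$.

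*Proof.* Fix $\bar\lambda\in(\lambda_1,\Lambda)$. Condition on labels for which $\max_a\sum_wB_{a\sigma_w}/n\le\bar\lambda$. This holds with probability $1-o(1)$.

No pair is queried twice. We may therefore give each vertex $u$, when it is visited, a fresh list containing each $w$ independently with probability $B_{\sigma_u\sigma_w}/n$, and answer its queries from that list. The descendants of $v$ then embed in a branching process whose offspring numbers are Bernoulli sums with mean at most $\bar\lambda$. By Rosenthal's inequality, its generation sizes obey
$$\|\bar Z_{j+1}\|_{L^m}\le\bar\lambda\|\bar Z_j\|_{L^m}+C_m\|\bar Z_j\|_{L^m}^{1/2}\qquad(m\ge2).$$
Hence $\mathbb EZ_j(v)^m\le C_m\bar\lambda^{jm}$.

Also $\sum_vZ_j(v)\le n$, because a vertex has at most one $j$-th ancestor. For $r\in\{4/3,s\}$, choose $m\ge s$ with $\bar\lambda^m\le\Lambda^{m-r}$. Splitting according to whether $Z_j(v)\le\Lambda^j$,
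$$\mathbb E\sum_vZ_j(v)^r\le n\Lambda^{j(r-1)}+\Lambda^{-j(m-r)}\,\mathbb E\sum_vZ_j(v)^m\le Cn\Lambda^{j(r-1)} .$$
The series $\sum_j(\rho\Lambda^{1/4})^j$ and $\sum_j(\rho^2\Lambda^{1-1/s})^j$ converge. By Minkowski's inequality, both sums in the definition of tameness have expectation $O(n)$. Apply Markov's inequality. ∎

We give each visited vertex $v$ a clock $\kappa_v$, which starts at zero. It advances by $\rho^{2j}/n$ whenever the search makes a query $(u,w)$ with $u$ a descendant of $v$ at distance $j\ge0$. Each $u$ makes at most $n$ queries, so $\kappa_v\le\chi_v$. For constants $H,\delta_0>0$ define
$$\tau_t=\frac1n\sum_{v\in F_t}(1+\kappa_v(t))^s,\qquad \delta_t=\delta_0e^{H\tau_t}.$$
If $F_t$ is tame, then $\tau_t\le R$.

In (4), the function $f$ depends on hidden labels. A **model with prescribed fields** is a law $\hat{\mathrm P}$ obtained by using instead, at move $t$, a function $f_t$ on $[K]$ which is determined by $Y_{t-1}$, has mean one, and satisfies $\|f_t-1\|_\infty\le\delta_{t-1}$. In such a model the search idles once its forest stops being tame.

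**Lemma 5.** Given $R$ and $\zeta>0$, there are $H,c_1>0$ with the following property. Suppose $\delta_0e^{HR}\le1/2$. Then for every model with prescribed fields, every $t$, and every set $A$ of visited vertices determined by $Y_t$,
$$\hat{\mathrm P}\big(F_t\text{ is tame},\ |X(A)|>\zeta\delta_tn\big)\le2K\exp(-c_1\delta_0^4n/2).$$

Weak messages on a tree are governed by the second eigenvalue for any $K$, a principle used by Janson and Mossel [12]. To stay in that regime, we remove the edges carrying strong messages and pay a constant factor for each.

*Proof.* **Step 1: cutting edges.** By (4), the probability of $Y_t$ together with the labels of the visited vertices has the form
$$\prod_vg_v(\sigma_v)\prod_{v\text{ root}}\frac1K\prod_{v\text{ not a root}}T_{\sigma_{v^-}\sigma_v}. \tag{10}$$
Here $v^-$ is the parent of $v$, and the positive functions $g_v$ are determined by $Y_t$. For any weight of this form, define messages by
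$$U_v\propto g_v\prod_{w\text{ child of }v}TU_w,$$
normalized to have mean one on $[K]$. Put $h_v=U_v-1$ and $\|h\|^2=K^{-1}\sum_bh(b)^2$. Always $\|h_v\|\le\sqrt K$.

To *cut* a non-root $v$ is to replace its factor $T_{\sigma_{v^-}\sigma_v}$ by $K^{-1}(TU_v)(\sigma_{v^-})$. The result again has the form (10), with $v$ a root and with the current function $TU_v$ absorbed permanently into $g_{v^-}$. No message changes. Summing over the subtree of $v$ shows that the total mass does not change either. Both factors lie between the least and the greatest entry of $T$, so their ratio is at most $C_*=\max(p/q,q/p)$.

Fix a small $\eta>0$. Define weights $\tilde{\mathrm P}_t$ recursively: multiply by the factor (4) for move $t$, using $f_t$, and then cut every non-root with $\|h_v\|>\eta$. The factors (4) sum to one over the outcomes, and cuts preserve mass. Thus each $\tilde{\mathrm P}_t$ is a probability law, and their marginals on records are consistent. Write $\tilde{\mathbb E}$ for expectation under these laws, $\tilde F_t$ for the forest after cuts, and $J_t$ for the number of cuts. Pointwise,
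$$\hat{\mathrm P}(Y_t,\sigma)\le C_*^{J_t}\,\tilde{\mathrm P}_t(Y_t,\sigma). \tag{11}$$

Given $Y_t$, the labels under $\tilde{\mathrm P}_t$ form a Markov chain on $\tilde F_t$. A root has law $U_v/K$, and the kernel from $v^-$ to $v$ is
$$P_v(a,b)=\frac{T_{ab}U_v(b)}{(TU_v)(a)}=T_{ab}+O(\|h_v\|). \tag{12}$$
Choose $\eta$ so small that $\|h_v\|\le\eta$ forces $P_v$ to have norm at most $\rho_0$ on functions modulo constants. Then, if $u$ lies $j$ generations below $v$ in $\tilde F_t$, every function $\psi$ satisfies
$$\operatorname{osc}_a\,\tilde{\mathbb E}[\psi(\sigma_u)\mid Y_t,\sigma_v=a]\le C\rho_0^j\operatorname{osc}\psi, \tag{13}$$
where osc denotes maximum minus minimum.

**Step 2: a fourth-power potential.** Put $\omega_v=1+(1+\kappa_v)^{2-s}\in[1,2]$ and
$$\Psi_t=\eta^4J_t+\sum_{v\text{ visited, not cut}}\omega_v\|h_v\|^4 .$$
Cuts do not increase $\Psi$, and $\sum_{v\in F_t}\|h_v\|^4\le C\Psi_t$. We claim that for each $\gamma\ge1$ there is $C_\gamma$, independent of $R,H,\delta_0$, such that
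$$\tilde{\mathbb E}\exp\big(\gamma\Psi_t-C_\gamma n\delta_t^4/H\big)\le1. \tag{14}$$
Constants in this step may depend on $\gamma$.

Condition on $Y_{t-1}$, and write $\delta=\delta_{t-1}$. A newly visited vertex has $U_w=f_t$. It adds at most $2\delta^4$ to $\Psi$, and it adds $1$ to $n\tau$. It remains to treat the effect of a query $(u,w)$ on the old vertices.

Only messages on the path from $u$ to its root in $\tilde F_{t-1}$ can change. Let $v$ be on this path at distance $j$ from $u$. Under $\tilde{\mathrm P}_{t-1}(\cdot\mid Y_{t-1})$, let $\bar G$ be the mean of $(Tf_t)(\sigma_u)$, and let $G_v(a)$ be its mean given $\sigma_v=a$. Both lie in $[1/2,3/2]$. By (13), $\|G_v/\bar G-1\|_\infty\le C\delta\rho_0^j$.

The query finds an edge with probability $P=\lambda_1\bar G/n$. If it does, $U_v$ is multiplied by $G_v$. Otherwise it is multiplied by $1-\lambda_1G_v/n$. Up to normalization, the multiplier in both cases is $1+\xi(G_v/\bar G-1)$, where $\xi=1$ for an edge and $\xi=-P/(1-P)$ otherwise. Note that
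$$|\xi|\le1,\qquad\tilde{\mathbb E}\xi=0,\qquad\tilde{\mathbb E}\xi^2\le C/n.$$
After normalization, $h_v$ changes by $\xi l_v+O(\xi^2\delta^2\rho_0^{2j})$, where $l_v$ is determined by $Y_{t-1}$ and $\|l_v\|\le C\delta\rho_0^j$.

The increments of the clocks $\kappa_v$ and weights $\omega_v$ are also determined by $Y_{t-1}$. On the path, $\Delta\kappa_v=\rho^{2j}/n$, and $\omega_v$ decreases by at least $c(1+\kappa_v)^{1-s}\Delta\kappa_v$. Expand the fourth powers. Before any new cuts, the old vertices change $\Psi$ by at most
$$\xi I_1+\xi^2I_2-c\sum_v(1+\kappa_v)^{1-s}\|h_v\|^4\Delta\kappa_v,$$
where $I_1,I_2$ are determined by $Y_{t-1}$ and satisfy
$$|I_1|\le C\delta\sum_v\rho_0^j\|h_v\|^3,\qquad I_2=C\sum_v\rho^{2j}\big(\delta^2\|h_v\|^2+\delta^4\big).$$
The sums run over the uncut vertices of the path. Both $I_1$ and $I_2$ are bounded by constants. Since $\rho_0<\rho$, Cauchy–Schwarz gives $I_1^2\le CI_2$. Therefore
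$$\log\tilde{\mathbb E}\,e^{\gamma(\xi I_1+\xi^2I_2)}\le \frac{CI_2}{n}\le C\sum_v\big(\delta^2\|h_v\|^2+\delta^4\big)\Delta\kappa_v .$$
By the arithmetic–geometric mean inequality,
$$C\delta^2\|h_v\|^2\le c(1+\kappa_v)^{1-s}\|h_v\|^4+C''\delta^4(1+\kappa_v)^{s-1}.$$
The first term on the right is absorbed by the decrease of the weights. What remains is at most $C\delta^4\sum_v(1+\kappa_v)^{s-1}\Delta\kappa_v$. This is at most $C\delta^4$ times the increase of $n\tau$ due to the old vertices.

We have shown that, for a large enough $C$,
$$\exp\Big(\gamma\Psi_t-Cn\sum_{i\le t}\delta_{i-1}^4(\tau_i-\tau_{i-1})\Big)$$
is a supermartingale. The sum is a lower Riemann sum for $\int_0^{\tau_t}\delta_0^4e^{4H\tau}d\tau\le\delta_t^4/(4H)$. This proves (14).

**Step 3: imbalances.** Condition on a record $Y_t$ with $F_t$ tame. Put $\iota_v=x(\sigma_v)$ for the roots of $\tilde F_t$, and $\iota_v=x(\sigma_v)-\theta x(\sigma_{v^-})$ for the other vertices. Then $X(A)=\sum_vb_v\iota_v$, where $b_v$ is the sum of $\theta^{\operatorname{dist}(v,u)}$ over those $u\in A$ in the subtree of $v$ in $\tilde F_t$. Thus $|b_v|\le\beta_v$.

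Expose the labels with parents before children. By (12), each $\iota_v$ has conditional mean $O(\|h_v\|)$. A bounded centered variable has log-moment generating function at most $C\min(z^2,|z|)\le C|z|^{4/3}$. Using also $ab\le a^{4/3}+b^4$, we obtain for every $y\in\mathbb R^K$
$$\log\tilde{\mathbb E}\big[e^{\langle y,X(A)\rangle}\mid Y_t\big]\le C\sum_v\Big(|y|\beta_v\|h_v\|+(|y|\beta_v)^{4/3}\Big)\le C_2\big(Rn|y|^{4/3}+\Psi_t\big).$$
If $|X(A)|>\zeta\delta_tn$, some coordinate of $X(A)$ exceeds $\zeta\delta_tn/\sqrt K$ in absolute value. Apply Chernoff's bound in each of the $2K$ coordinate directions, with $|y|=(\zeta\delta_t/(2\sqrt KC_2R))^3$. For some $c_1=c_1(R,\zeta)>0$ this gives
$$\tilde{\mathrm P}_t\big(|X(A)|>\zeta\delta_tn\mid Y_t\big)\le2K\exp\big(C_2\Psi_t-c_1n\delta_t^4\big).$$

Take $\gamma=1+C_2+\eta^{-4}\log C_*$ and $H=2C_\gamma/c_1$. By (11), the probability in the lemma is at most $2K\,\tilde{\mathbb E}\exp(\gamma\Psi_t-c_1n\delta_t^4)$. Now apply (14) and $\delta_t\ge\delta_0$. ∎

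### 4.6 Proof of Theorem 4 and Theorem 1

**Proof of Theorem 4.** We pass to prescribed fields by guessing the labels of a small sample. This is the exhaustive sampling device of Arora, Karger and Karpinski [3].

Fix $R$ and put $\zeta=1/(2C_0)$. Take $H,c_1$ from Lemma 5, and let $0<\delta_0\le e^{-HR}/2$. Let $D_t$ be the set against which the unvisited vertex of move $t$ has previously been queried, with $D_t=\emptyset$ for idle moves. Let $D_{n^2+1}=A$ be the output. Each $D_t$ is determined by $Y_{t-1}$ and consists of vertices visited by that time. The true function $f$ in move $t$ is $f[X(D_t)/n]$.

Choose a set $V_0$, independently of the graph, by keeping each vertex with probability $n^{-1/2}$. By Bernstein's inequality, for each $t$ the estimate
$$\big|\sqrt n\,X(D_t\cap V_0)-X(D_t)\big|\le n^{4/5} \tag{15}$$
fails with probability at most $C\exp(-cn^{1/10})$. We can therefore fix a deterministic $V_0$, with $|V_0|\le2\sqrt n$, for which (15) holds for all $t$ with probability $1-o(1)$.

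For each $z\in[K]^{V_0}$ define a model $\hat{\mathrm P}_z$ with prescribed fields as follows. Compute $f[X(D_t\cap V_0)/\sqrt n]$ as though $z$ gave the labels on $V_0$. Use this function as $f_t$ if it is within $\delta_{t-1}$ of $1$ in the supremum norm, and use $f_t=1$ otherwise.

Let $E_t$ be the event that all of the following hold.

- The forest $F_{t-1}$ is tame.
- For every $i<t$, the set $D_i$ satisfies (15) and $|X(D_i)|\le\zeta\delta_{i-1}n$.
- $|X(D_t)|>\zeta\delta_{t-1}n$.

This event is determined by the past after $t-1$ moves. Take a past in $E_t$, and take any $z$ that agrees with its exposed labels. At each move $i<t$, the true function is within $\delta_{i-1}/2$ of $1$, and the computed one is within $C_0n^{-1/5}$ of the true one. So $\hat{\mathrm P}_z$ uses the computed function.

Compare the factors (4) under the two laws. Each of the at most $n$ moves that visit a vertex contributes a ratio $\exp(O(n^{-1/5}))$. Each of the at most $n^2$ others contributes $\exp(O(n^{-6/5}))$. By Lemma 5,
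$$\mathrm P(E_t)\le e^{Cn^{4/5}}\sum_z\hat{\mathrm P}_z(E_t)\le2K^{1+2\sqrt n}\exp\big(Cn^{4/5}-c_1\delta_0^4n/2\big).$$
Sum over $t\le n^2+1$ and use Lemma 4. With probability at least $1-C/R-o(1)$, no $t$ has $|X(D_t)|>\zeta\delta_{t-1}n$. In particular,
$$|X(A)|\le\zeta\delta_0e^{HR}n .$$
For each $R$, choose $\delta_0$ so small that the right side is below $\varepsilon n$. Let $n\to\infty$ and then $R\to\infty$. ∎

**Proof of Theorem 1.** Above the threshold, Theorem 3 and (2) show that, with probability tending to one, some block $b$ has at least $|A_{\ell_0}|/K+c_0\varepsilon n/K$ members in $A_{\ell_0}$. Match the output label 1 with $b$. The random labels of Step 4 are correct on $(n-|A_{\ell_0}|)/K+o_P(n)$ of the other vertices, which proves (i). For (ii), apply Theorem 4 to each of the $K$ classes of the estimate, and use (2). ∎

## 5 Conclusion

The exploration process carries information about the blocks that its branching process limit does not show. One row of the geodesic matrix detects this information when $\lambda_2^4>\lambda_1^3$, and an adaptive search turns it into weak recovery. When the inequality is reversed, the row is uninformative and no search can recover the blocks.

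We have not treated the case of equality. We have also not decided whether some adaptive search can distinguish the model from an Erdős–Rényi graph below the threshold, without recovering the blocks.
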